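# A Computation Governor for Suboptimal Model Predictive Control with Optimal Settling Time up to the Constraint Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast a computation governor can complete a setpoint change in linear-quadratic Model Predictive Control (MPC) with inexact optimization and no terminal constraint. The existing guarantee requires setpoints to have a constraint margin $\delta>0$, and it allows on the order of $1/\delta$ reference steps, each after an unquantified wait. We show that the optimal dependence on $\delta$ is decided by one number $\lambda^*\in(1,\infty]$, defined through the real zeros of the active constraints. If $\lambda^*=\infty$, a stage-dependent constraint tightening lets the governor finish in a time independent of the margin, even between setpoints on the constraint boundary. If $\lambda^*<\infty$, it finishes in $\log(1/\delta)/\log\lambda+O(1)$ steps for any chosen $\lambda\in(1,\lambda^*)$, where $\delta$ is the margin of the starting setpoint only. No controller settles in fewer than $\log(1/\delta)/\log\lambda^*-O(1)$ steps in the worst case. The horizon and the number of Alternating Direction Method of Multipliers (ADMM) iterations per step do not depend on the margin.

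**Keywords:** Model Predictive Control, ADMM, Constraint Tightening, Reference Governor, Invariant Zeros

## 1 Introduction

Model Predictive Control (MPC) computes each input from an Optimal Control Problem (OCP), and in real time the optimizer often has to stop early. Constraint tightening protects against the resulting errors. A Computation Governor (CG) limits the changes of the reference, so that each OCP stays close to the preceding one.

Van Leeuwen and Kolmanovsky [1] combined these devices for linear-quadratic MPC without a terminal constraint, building on Yang et al. [2] and Limon et al. [3]. Their Theorem 1 states that a reference step of fixed length becomes admissible once the reference has been held long enough. Finite-time convergence of the modified reference follows. The theorem needs a small-gain condition and a positive constraint margin for all setpoints (Assumptions 6 and 5 there). With the other constants fixed, the guaranteed step is at most proportional to that margin (Equation 43 there). No bound is given on the wait or on the number of optimizer iterations.

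Related governors [4–7] also establish reference convergence for strictly admissible setpoints. Recent regions of attraction for MPC without terminal constraints rest on a local condition in a neighborhood of the setpoint [8]. Active steady-state constraints are treated in [9,10] with exact optimization. We know of no earlier result that characterizes when a governor's convergence time is independent of the margin, or that attains the optimal leading constant when it is not.

In this paper we keep the cost function and the straight-line reference update of [1]. We let the tightening vary along the horizon, and we let it *grow* while the reference moves. The contributions are:

(i) finite-time reference convergence with no waiting and no small-gain condition, including targets on the constraint boundary;

(ii) a necessary and sufficient condition for a settling time independent of the margin;

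(iii) the exact leading constant of the optimal settling time when that condition fails, which the CG approaches arbitrarily closely;

(iv) a uniform ADMM iteration bound that needs no assumed linear convergence rate and no Lipschitz constants of the OCP solution.

The price is that the horizon must exceed a threshold, which is independent of the margin.

Several ingredients have precedents. Falling back on a feasible warm start comes from suboptimal and real-time MPC [11,12], and stage-dependent tightening for inexact solvers appears in [13]. Our zero condition is of the kind used for cone-constrained controllability and stabilizability [14,15]. The lower bound is a form of the classical trade-off between undershoot and settling time [16]. Lemma 1 is related to the synthesis of nonnegative impulse responses [17] and to positive elements of polynomial modules [18].

Section 2 fixes notation and Section 3 states the problem. Sections 4 and 5 describe the CG and ADMM. Section 6 proves the main results, and Section 7 gives two examples.

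## 2 Notation

We write $(a,b)$ for vertical stacking and $\vec 1$ for a vector of ones. Vector inequalities are componentwise. The Euclidean norm is $\|\cdot\|$, and $\|x\|_Q^2=x^TQx$. The matrix $H_I$ consists of the rows of $H$ indexed by $I$. The spectral radius is $\operatorname{spr}$, Euclidean projection is $\Pi$, and $\log^+=\max\{\log,0\}$.

## 3 MPC Tracking Problem

The plant and its polyhedral constraints are

$$x_{t+1}=Ax_t+Bu_t,\tag{1}$$

$$s(x_t,u_t)\ge0,\qquad s(x,u)=b+H\begin{bmatrix}x\\u\end{bmatrix}.\tag{2}$$

The setting of [1] is the case in which the rows of (2) express $u\in\mathcal U$ and $Ax+Bu\in\mathcal X$.

Let the columns of $G=(G_x,G_u)$ be a basis of the kernel of $[A-I\ \ B]$. A reference $v$ has the equilibrium $(x_v,u_v)=Gv$, the slack $s_v=s(x_v,u_v)$, and the *margin* $\delta(v)=\min_i s_{v,i}$.

A plan $\eta=(u_0,\dots,u_{N-1})$ applied from $x_0=x$ has stage slacks $s_k(x,\eta)=s(x_k,u_k)$ and cost

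$$\psi(x,v,\eta)^2=\|x_N-x_v\|_P^2+\sum_{k=0}^{N-1}\left(\|x_k-x_v\|_Q^2+\|u_k-u_v\|_R^2\right).\tag{3}$$

The following two assumptions hold throughout.

**Assumption 1.** The pair $(A,B)$ is stabilizable, $Q,R\succ0$, and $P\succ0$ solves $P=Q+A^TPA-A^TPBK$ with $K=(R+B^TPB)^{-1}B^TPA$.

**Assumption 2.** Commands lie in a compact convex set $\mathcal V$ on which $\delta(v)\ge0$. Some $v^\circ\in\mathcal V$ has $\delta^\circ=\delta(v^\circ)>0$.

The matrix $A_K=A-BK$ is then Schur stable. Note that $\mathcal V$ may touch the constraint boundary.

**Definition 1.** A number $\nu>0$ is a *constraint zero* if there are $v\in\mathcal V$ and a nonzero $q\ge0$ such that $q^Ts_v=0$ and

$$q^TH(x,u)=0\quad\text{whenever}\quad Ax+Bu=\nu x.\tag{4}$$

Let $\lambda^*$ be the infimum of the constraint zeros in $[1,\infty)$, with $\lambda^*=\infty$ if there are none.

Thus $\nu$ is a real zero of a nonnegative combination of constraints that are active at one setpoint. The number $\lambda^*$ depends only on (1), (2) and $\mathcal V$.

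**Proposition 1.** *(a) We have $\lambda^*>1$, and $\lambda^*$ is a constraint zero if it is finite. There is $\omega\in(\operatorname{spr}A_K,1)$ such that $[\omega,\lambda^*)$ contains no constraint zero.*

*(b) There is $r\in(0,\delta^\circ/2]$ such that, for each $v\in\mathcal V$, the rows $I(v)=\{i:s_{v,i}<r\}$ are simultaneously active at some reference in $\mathcal V$.*

*Proof.* (a) For $\nu>\operatorname{spr}A_K$, the solutions of $Ax+Bu=\nu x$ form the range of

$$Z(\nu)=\big((\nu I-A_K)^{-1}B,\ \ I-K(\nu I-A_K)^{-1}B\big).$$

So (4) reads $q^THZ(\nu)=0$. Normalizing $q$ and using compactness of $\mathcal V$ shows that the constraint zeros are closed in $(\operatorname{spr}A_K,\infty)$. If $1$ were a constraint zero, then (4) applied to $G(v^\circ-v)$ would give $q^Ts_{v^\circ}=0$, which is impossible. This proves (a).

(b) If a set $I$ of rows is never simultaneously active on $\mathcal V$, then $\min_{v\in\mathcal V}\max_{i\in I}s_{v,i}>0$. Take $r$ to be the least of these finitely many numbers and $\delta^\circ/2$. ∎

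### 3.1 Tightened Constraints

Fix a growth rate $\lambda\in(1,\lambda^*)$. Section 6 constructs an integer $L\ge1$ and a *profile* $g_k\ge0$ with $g_0=0$ and $g_k=0$ for $k>L$. It also specifies positive constants $M,\overline\Sigma,\epsilon,\tau$ and $\pi<1$.

Given a tightening parameter $\Sigma\ge0$ and a delay $d\in\{0,\dots,L+1\}$, the OCP is

$$\min_\eta\ \psi(x,\hat v,\eta)^2\quad\text{s.t.}\quad s_k(x,\eta)\ge\begin{cases}0,&k<d,\\ \Sigma(g_k+\tau)\vec1,&d\le k<N.\end{cases}\tag{5}$$

There is no terminal constraint. The equilibrium of the modified reference $\hat v\in\mathcal V$ is allowed to violate the tightened constraints.

### 3.2 Suboptimality

A configuration $(x,\hat v,\Sigma,d,\eta)$ is *certified* if

$$s_k(x,\eta)\ge0\ \ (k<d),\qquad s_k(x,\eta)\ge\Sigma g_k\vec1\ \ (d\le k<N),\tag{6a}$$

$$\psi(x,\hat v,\eta)\le M\Sigma,\tag{6b}$$

$$\lambda^d\Sigma\le\overline\Sigma,\qquad\text{and } d=0\text{ if }\lambda^*<\infty.\tag{6c}$$

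One forward simulation checks these conditions. The configuration is *strictly certified* if, in addition,

$$s_k(x,\eta)\ge\Sigma(g_k+2\tau)\vec1\ \ (d\le k<N),\qquad\psi(x,\hat v,\eta)\le(M-\tau)\Sigma.\tag{7}$$

In that case $\eta$ is feasible for (5).

## 4 Computation Governor

The CG moves the reference by up to $\epsilon\Sigma$ at every step. It increases $\Sigma$ until the command is reached, and afterwards lets $\Sigma$ decay. The constant $c_3$ is defined in (14).

**Algorithm 1** (from time $t$ to $t+1$). The inputs are a certified $(x_t,\hat v_t,\Sigma_t,d_t,\eta_t)$ and a command $v_{t+1}\in\mathcal V$.

1. Apply the first input of $\eta_t$. Set $\Delta=\|v_{t+1}-\hat v_t\|$, $S=\min\{\overline\Sigma,\Delta/\epsilon\}$ and $(\Sigma,d)=(\Sigma_t,d_t)$.
2. If $\lambda^*<\infty$, set $\Sigma\leftarrow\max\{\Sigma,\min\{S,\delta(\hat v_t)/c_3\}\}$. If $\lambda^*=\infty$, $d=0$ and $\Sigma<\lambda^{-L-1}S$, set $(\Sigma,d)\leftarrow(\lambda^{-L-1}S,\,L+1)$.
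3. Set $\kappa_{t+1}=\min\{1,\epsilon\Sigma/\Delta\}$, with $\kappa_{t+1}=1$ if $\Delta=0$. Set $\hat v_{t+1}=\hat v_t+\kappa_{t+1}(v_{t+1}-\hat v_t)$.
4. If $\kappa_{t+1}<1$ or $d>0$, set $\Sigma_{t+1}=\min\{\lambda\Sigma,\overline\Sigma\}$. Otherwise set $\Sigma_{t+1}=\pi\Sigma$. Set $d_{t+1}=\max\{d-1,0\}$.
5. Form the warm start $\eta^w$ from $(x_t,\hat v_t,\Sigma,d,\eta_t)$ by (17).
6. Run any optimizer, for any number of iterations, on (5) with data $(x_{t+1},\hat v_{t+1},\Sigma_{t+1},d_{t+1})$. Take its output as $\eta_{t+1}$ if the resulting configuration is certified. Otherwise take $\eta_{t+1}=\eta^w$.

The governor itself solves no optimization problem.

## 5 ADMM Algorithm

We split (5) as in [1]. Let $y=(\eta,\mathbf s)$. Let $\mathcal Y$ be the affine set on which $\mathbf s$ is the stack of the slacks $s_k(x,\eta)$, and let $\mathcal Z$ be the set on which $\mathbf s$ obeys the bounds in (5). With $J=\psi^2$ and any step size $\rho>0$, ADMM is

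$$\begin{aligned}y^{j+1}&=\arg\min_{y\in\mathcal Y}\ J(\eta)+\tfrac\rho2\|y-z^j+\mu^j/\rho\|^2,\\ z^{j+1}&=\Pi_{\mathcal Z}(y^{j+1}+\mu^j/\rho),\\ \mu^{j+1}&=\mu^j+\rho(y^{j+1}-z^{j+1}).\end{aligned}\tag{8}$$

We start from $\mu^0=0$ and the point $z^0\in\mathcal Y$ corresponding to $\eta^w$. The output $\eta^j$ is the first block of $y^j$.

**Proposition 2.** *There is an integer $\bar j$, independent of $x,\hat v,\Sigma$ and $\eta^w$, with the following property. Let $\Sigma>0$, let $(x,\hat v,\Sigma,0,\eta^w)$ be strictly certified, and let $\eta^*$ minimize (5). Then for all $j\ge\bar j$, the configuration $(x,\hat v,\Sigma,0,\eta^j)$ is certified and $\|\eta^j-\eta^*\|\le\Sigma$.*

*Proof.* We use the standard Douglas–Rachford argument (see [19]) and track the scale $\Sigma$.

Let $m\ge0$ be an optimal multiplier of (5). Since $\eta^*$ minimizes the Lagrangian, (7) gives
$$0\le J(\eta^*)\le J(\eta^w)-\tau\Sigma\|m\|_1.$$
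Hence $\|m\|_1\le M^2\Sigma/\tau$. Both plans cost at most $M^2\Sigma^2$, so $\|\eta^w-\eta^*\|\le2M\Sigma/\sqrt{\lambda_{\min}(R)}$.

Let $y^*\in\mathcal Y$ correspond to $\eta^*$. Put $w^j=z^j+\mu^j/\rho$ and $w^*=y^*+(0,-m)/\rho$. The preceding bounds give $E:=\|w^0-w^*\|\le c\Sigma$ for a uniform constant $c$.

Let $\mathcal R_1=2\Pi_{\mathcal Z}-I$. Let $\mathcal R_2=2\operatorname{prox}-I$, where $\operatorname{prox}$ is the proximal map of $J/\rho$ restricted to $\mathcal Y$. Both maps are nonexpansive. Since $z^j=\Pi_{\mathcal Z}w^j$ for all $j\ge0$, iteration (8) reads
$$w^{j+1}=\tfrac12(w^j+\mathcal R_2\mathcal R_1w^j).$$
The optimality conditions make $w^*$ a fixed point. Because $\nabla^2J\succeq2\lambda_{\min}(R)I$,

$$\|\mathcal R_2\mathcal R_1w^j-w^*\|^2\le\|w^j-w^*\|^2-\tfrac{8\lambda_{\min}(R)}\rho\|\eta^{j+1}-\eta^*\|^2 .$$

The parallelogram law now gives

$$\|w^{j+1}-w^*\|^2\le\|w^j-w^*\|^2-\|w^{j+1}-w^j\|^2-\tfrac{4\lambda_{\min}(R)}\rho\|\eta^{j+1}-\eta^*\|^2.\tag{9}$$

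The increments $\|w^j-w^{j-1}\|$ are nonincreasing, so summing (9) bounds them by $E/\sqrt j$. Using (9) once more,

$$\tfrac{4\lambda_{\min}(R)}\rho\|\eta^j-\eta^*\|^2\le2E\|w^j-w^{j-1}\|\le2c^2\Sigma^2/\sqrt j .$$

The plan $\eta^*$ satisfies (6a) and (6b) with room $\tau\Sigma$. The slacks and $\psi$ are Lipschitz in $\eta$, uniformly in $x$ and $\hat v$. A uniform $\bar j$ therefore suffices. ∎

## 6 Recursive Feasibility and Stability

A *trajectory* is a sequence $\chi_k=(x_k,u_k)$, $k\ge0$, obeying (1). Put $|\chi_k|^2=\|x_k\|_Q^2+\|u_k\|_R^2$ and $\|\chi\|_2^2=\sum_k|\chi_k|^2$.

The first lemma is the main construction. It gives a profile which, after a shift and the addition of a fixed trajectory, exceeds $\lambda$ times itself.

**Lemma 1.** *There are $L\ge1$ and $g_k\ge0$, with $g_0=0$ and $g_k=0$ for $k>L$, such that the following holds. For each of the finitely many sets $I=I(v)$ there is a trajectory $e^I$, with zero initial state and $\|e^I\|_2<\infty$, satisfying*

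$$g_{k+1}\vec1+H_Ie^I_k\ge(\lambda g_k+3\omega^k)\vec1\qquad(k\ge0).\tag{10}$$

*If $\lambda^*=\infty$, then also $H_Ie^I_k\ge0$ for all $k$.*

*Proof.* See Appendix A. ∎

Let $T_i\chi$ be the trajectory that starts from the initial state of $\chi$, uses its inputs at stages $k<i$, and uses $u=-Kx$ from stage $i$ on. The map $T_i$ is linear. Optimality of $K$ for the unconstrained problem gives

$$\|T_i\chi\|_2^2=\sum_{k<i}|\chi_k|^2+\|x_i\|_P^2\le\|\chi\|_2^2.\tag{11}$$

For $v\in\mathcal V$, let $\bar\chi(v)=(2/\delta^\circ)G(v^\circ-v)$. Since $r\le\delta^\circ/2$, we have $H_{I(v)}\bar\chi(v)\ge\vec1$. Choose $c_0\ge1$ so that $|\bar\chi(v)|\le c_0$ on $\mathcal V$ and so that every trajectory satisfies

$$\begin{gathered}\|H\chi_k\|_\infty\le c_0|\chi_k|,\qquad\|H(T_0\chi)_k\|_\infty\le c_0\omega^k\|x_0\|_Q,\\ \|x_0\|_P\le c_0\|x_0\|_Q,\qquad\|x_1\|_Q\le c_0|\chi_0|.\end{gathered}\tag{12}$$

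Set $\bar g=\max_kg_k$, $c_1=\max_I\|e^I\|_2+9c_0^2$ and $c_2=c_1+3$. Choose $M$ so that, with $a=\sqrt{2c_2M}$ and $\beta_0=(c_0^2a+\bar g\omega^{-L})^{-1}$,

$$M\ge c_2,\qquad(\lambda-1)M\ge c_2,\qquad\beta_0M\ge c_2+1.\tag{13}$$

This is possible because $\beta_0M$ grows like $\sqrt M$. Note that $\beta_0<1$. Define

$$\pi=1-1/M,\qquad c_3=c_0(M+c_1)+\lambda\bar g+2,\qquad\overline\Sigma=r/c_3.\tag{14}$$

Finally, take any horizon $N>L$ large enough that

$$\frac{c_0M}{(1-\omega)(N-L)}\le\frac1{\sqrt N},\qquad\frac{3c_0^2}{\sqrt N}\le\omega^L.\tag{15}$$

Put $\tau=1/(\lambda\sqrt N)$, and choose $\epsilon>0$ with $N|Gv|^2+\|G_xv\|_P^2\le\|v\|^2/\epsilon^2$ for all $v$. One choice of these parameters serves all of $\mathcal V$, including references of zero margin.

### 6.1 Constant Reference

#### 6.1.1 Recursive Feasibility

Let $(x,\hat v,\Sigma,d,\eta)$ be certified and let $I=I(\hat v)$. Let $\chi$ be the predicted trajectory minus $G\hat v$, continued by $u=-Kx$ from stage $N$. Then $\|\chi\|_2=\psi(x,\hat v,\eta)$. Let $\chi'_k=\chi_{k+1}$ be its shift.

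Regard $\bar\chi=\bar\chi(\hat v)$ as a constant trajectory. The trajectory $T_{N-L}\bar\chi-T_0\bar\chi$ starts from the zero state. Let $f$ be this trajectory preceded by $L$ zero stages. By (11) and (12),

$$\|f\|_2\le3c_0^2\sqrt N,\qquad H_If_k\ge(1-c_0^2\omega^{k-L})\vec1\quad(L\le k<N).\tag{16}$$

Set $\beta=\beta_0$ if $d=0$ and $|\chi_0|<a\Sigma$, and set $\beta=0$ otherwise. Define

$$\chi^a=\beta\,T_0\chi'+\frac{1-\beta}{N-L}\sum_{i=L}^{N-1}T_i\chi',\qquad\chi^w=\chi^a+\Sigma e^I+\frac{3\Sigma}{\sqrt N}f.\tag{17}$$

The warm start $\eta^w$ consists of the first $N$ inputs of $G\hat v+\chi^w$. This trajectory starts at the successor state $x^+$.

The average in (17) takes the place of a terminal set. Each switch to $u=-Kx$ may violate the constraints, but the averaged violation is only of order $\Sigma/N$.

**Lemma 2.** *Let $d^+=\max\{d-1,0\}$. Then*

$$s_k(x^+,\eta^w)\ge0\ \ (k<d^+),\qquad s_k(x^+,\eta^w)\ge\lambda\Sigma(g_k+2\tau)\vec1\ \ (d^+\le k<N),\tag{18}$$

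$$\psi(x^+,\hat v,\eta^w)\le\begin{cases}(M-3)\Sigma,&d=0,\\(\lambda M-3)\Sigma,&d>0.\end{cases}\tag{19}$$

*Proof.* **Cost.** By (11) and (16),

$$\psi(x^+,\hat v,\eta^w)=\|T_N\chi^w\|_2\le\|\chi^w\|_2\le\|\chi^a\|_2+c_1\Sigma .$$

In all cases $\|\chi^a\|_2\le\|\chi'\|_2\le M\Sigma$. For $d>0$, this and (13) give (19).

For $d=0$ it suffices to show $\|\chi^a\|_2\le(M-c_2)\Sigma$. If $|\chi_0|\ge a\Sigma$, then

$$\|\chi'\|_2^2\le(M^2-2c_2M)\Sigma^2\le(M-c_2)^2\Sigma^2.$$

Otherwise (12) gives $\|T_0\chi'\|_2\le c_0^2a\Sigma$. Since $\beta_0c_0^2a\le1$, (13) yields

$$\|\chi^a\|_2\le\Sigma+(1-\beta_0)M\Sigma\le(M-c_2)\Sigma.$$

**Rows outside $I$.** We have $s_k(x^+,\eta^w)=s_{\hat v}+H\chi^w_k$ and $r\ge c_3\Sigma$. Each such row is therefore at least

$$r-c_0(M+c_1)\Sigma\ge(\lambda\bar g+2)\Sigma,$$

which implies (18).

**Rows in $I$.** The remaining inequalities refer to one such row. The slack $s_{\hat v}+H\chi^a_k$ is the convex combination of the slacks of the terms of $\chi^a$. If $\beta>0$, then $s_{\hat v}\ge0$ and (12) give

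$$s_{\hat v}+H(T_0\chi')_k\ge-c_0^2a\Sigma\omega^k.\tag{20}$$

*Case $k<d^+$.* Here $\lambda^*=\infty$, $\beta=0$ and $k<L$. Thus $\chi^w_k=\chi_{k+1}+\Sigma e^I_k$. Its slack is nonnegative by (6a) and the last claim of Lemma 1.

*Case $d^+\le k<L$.* Here $f_k=0$, and $(T_i\chi')_k=\chi_{k+1}$ for all $i\ge L$. Also $d\le k+1<N$. By (6a), (20) and $g_{k+1}\le\bar g\omega^{k-L}$,

$$s_{\hat v}+H\chi^a_k\ge\Sigma\big((1-\beta)g_{k+1}-\beta c_0^2a\omega^k\big)\ge\Sigma(g_{k+1}-\omega^k).$$

By (10), the slack of $\chi^w_k$ is at least $\Sigma(\lambda g_k+2\omega^k)$. This gives (18), because $\omega^k\ge N^{-1/2}=\lambda\tau$ by (15).

*Case $L\le k<N$.* For $k<i\le N-1$, the slack of $(T_i\chi')_k=\chi_{k+1}$ is nonnegative. For $i\le k$, it is at least $-c_0\omega^{k-i}M\Sigma$ by (12). Summing the geometric series and using (15) and (20), we get

$$s_{\hat v}+H\chi^a_k\ge-\Sigma\omega^k-\Sigma/\sqrt N.$$

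Here $g_{k+1}=0$. By (10), (16) and (15), the slack of $\chi^w_k$ is at least

$$\Sigma\Big(-\omega^k-\frac1{\sqrt N}+\lambda g_k+3\omega^k+\frac3{\sqrt N}-\omega^k\Big)\ge\Sigma\Big(\lambda g_k+\frac2{\sqrt N}\Big).$$

This is (18). ∎

#### 6.1.2 Asymptotic Stability

Suppose $v_t=\hat v_0$ for all $t$. Line 2 is then inactive, and Lemma 2 preserves certification. The parameter $\Sigma_t$ grows for $d_0$ steps and then decays at rate $\pi$. By (6b),

$$\|x_t-x_{\hat v_0}\|_Q\le M\Sigma_t\le M\lambda^{d_0}\pi^{t-d_0}\Sigma_0 .$$

Thus $(x_t-x_{\hat v_0},\Sigma_t)$ is exponentially stable relative to the certified set, even when $\delta(\hat v_0)=0$.

### 6.2 Varying References

#### 6.2.1 Choice of $\kappa_t$

By (12) and (14),

$$\psi(x,\hat v,\eta)\le M\Sigma\ \text{ and }\ c_3\Sigma\le\delta(\hat v)\quad\Longrightarrow\quad s_k(x,\eta)\ge\Sigma\bar g\vec1\ \ (k<N).\tag{21}$$

**Lemma 3.** *In Algorithm 1, $(x_{t+1},\hat v_{t+1},\Sigma_{t+1},d_{t+1},\eta^w)$ is strictly certified.*

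*Proof.* Line 2 does not decrease $\Sigma$, so it preserves (6b). It preserves (6c) because $S\le\overline\Sigma$. If $\lambda^*<\infty$, it preserves (6a) by (21). If it sets $d=L+1$, then (6a) only asks for nonnegative slacks. Lemma 2 therefore applies to the values $(\Sigma,d)$ after Line 2.

Convexity gives $\hat v_{t+1}\in\mathcal V$. Line 4 preserves (6c) and gives $\Sigma_{t+1}\le\lambda\Sigma$, so (18) yields the required slack bounds.

The reference moves by at most $\epsilon\Sigma$. By the choice of $\epsilon$ and the triangle inequality, this increases $\psi$ by at most $\Sigma$. If $d=0$, then $M\Sigma_{t+1}\ge(M-1)\Sigma$. If $d>0$, then $\Sigma_{t+1}=\lambda\Sigma$. In both cases (19) gives

$$\psi(x_{t+1},\hat v_{t+1},\eta^w)\le M\Sigma_{t+1}-\Sigma\le(M-\tau)\Sigma_{t+1}.\qquad∎$$

**Remark 1 (initialization).** By (21), the unconstrained optimal plan is certified with $d_0=0$ whenever

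$$\|x_0-x_{\hat v_0}\|_P/M\le\Sigma_0\le\min\{\overline\Sigma,\delta(\hat v_0)/c_3\}.$$

This includes the equilibrium of every $\hat v_0\in\mathcal V$. If $\lambda^*=\infty$, any plan that obeys the untightened constraints and has $\psi\le M\lambda^{-L-1}\overline\Sigma$ is certified with $d_0=L+1$ and $\Sigma_0=\psi/M$.

These sets are local, and we do not claim that they contain the region of attraction estimate of [1]. The proof of Theorem 1 in [1] likewise waits until the state is near the equilibrium.

#### 6.2.2 Modified Reference Convergence

The following is the main result.

**Theorem 1.** *Let Assumptions 1 and 2 hold, fix $\lambda\in(1,\lambda^*)$, and choose the parameters as above. There is a constant $C$ such that Algorithm 1 has the following properties for every certified initial configuration, every optimizer and every iteration budget.*

*(i) For every command sequence in $\mathcal V$, the constraints (2) hold for all $t\ge0$, and (5) is feasible for all $t\ge1$.*

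*(ii) Let $v_t=v\in\mathcal V$ for all $t\ge1$, with $\Delta_0=\|v-\hat v_0\|>0$. Put $\delta_0=\max\{\delta(\hat v_0),\Sigma_0\}$ and*

$$T=\begin{cases}C,&\lambda^*=\infty,\\[1mm] C+\dfrac{\log^+(\Delta_0/\delta_0)}{\log\lambda},&\lambda^*<\infty\text{ and }\delta_0>0.\end{cases}\tag{22}$$

*Then $\hat v_t=v$ for all $t\ge T$, and*

$$\|x_t-x_v\|\le C(\Delta_0+\Sigma_0)\,\pi^{\max\{t-T,0\}}\qquad(t\ge0).\tag{23}$$

*(iii) Suppose Line 6 runs at least $\bar j$ iterations of (8). At every $t\ge1$ with $d_t=0$ and $\Sigma_t>0$, the ADMM output is accepted and lies within $\Sigma_t$ of the minimizer of (5). If $\lambda^*<\infty$, then $d_t=0$ always. If $\lambda^*=\infty$ and the command is constant, then $d_t>0$ for at most $2L$ instants $t\ge1$.*

The margin of the target does not enter (22) or (23). By time invariance, (ii) also applies after the last change of an eventually constant command.

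*Proof.* (i) By Lemma 3 and Line 6, every configuration is certified. Stage $0$ of (6a) gives (2), and the warm start is feasible for (5).

(ii) In the step from $t$ to $t+1$, let $\Delta_t$ and $S_t$ be the values in Line 1, and let $\Sigma_t^\sharp$ be the value of $\Sigma$ after Line 2. Then

$$\Delta_{t+1}=\max\{\Delta_t-\epsilon\Sigma^\sharp_t,0\},$$

so $\Delta_t$ and $S_t$ are nonincreasing. Let $t_a\le\infty$ be the first time with $\Delta_t=0$. If $t+1<t_a$, then $\kappa_{t+1}<1$, and hence

$$\Sigma^\sharp_{t+1}\ge\min\{\lambda\Sigma^\sharp_t,\overline\Sigma\}.$$

Suppose that $\Sigma^\sharp_{t_1}\ge\lambda^{-n}S_{t_1}$ for some integers $t_1,n\ge0$. Then $\Sigma^\sharp_t\ge S_{t_1}\ge S_t$ whenever $t_1+n\le t<t_a$. Each such step reduces $\Delta_t$ by $\min\{\epsilon\overline\Sigma,\Delta_t\}$. Therefore

$$t_a\le t_1+n+\left\lceil\operatorname{diam}\mathcal V/(\epsilon\overline\Sigma)\right\rceil.\tag{24}$$

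If $\lambda^*=\infty$, take $t_1=d_0\le L+1$. The delay is zero at that time, so Line 2 ensures the supposition with $n=L+1$.

If $\lambda^*<\infty$, Line 2 and $c_3\ge1$ give $\Sigma^\sharp_0\ge\min\{S_0,\delta_0/c_3\}$. Since $S_0\le\Delta_0/\epsilon$, we may take $t_1=0$ and

$$n=\left\lceil\log^+\!\big(c_3\Delta_0/(\epsilon\delta_0)\big)\big/\log\lambda\right\rceil.$$

In both cases (24) gives $t_a\le T$ for a suitable $C$.

To prove (23), follow the quantity $Y=\lambda^d\Sigma$. Line 2 raises it to at most $S_t$. Line 4 leaves it unchanged when $d>0$. When $d=0$, Line 4 can raise it only if $\Sigma<\Delta_t/\epsilon$, and then by a factor of at most $\lambda$. Hence

$$\Sigma_t\le\max\{\lambda^{L+1}\Sigma_0,\ \lambda\Delta_0/\epsilon\}\qquad(t\ge0).$$

For $t\ge t_a$, Line 2 is inactive. Thus $\Sigma_{t+1}=\pi\Sigma_t$ for $t\ge t_a+L+1$. Now (23) follows, after enlarging $C$, from

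$$\|x_t-x_v\|_Q\le M\Sigma_t+\|G_x(\hat v_t-v)\|_Q .$$

(iii) Acceptance and accuracy follow from Lemma 3 and Proposition 2. If $\lambda^*<\infty$, then $d_t=0$ by (6c).

Suppose the command is constant and Line 2 sets $d=L+1$ at time $t$. When the delay has run out, $\Sigma=S_t$. It stays at least this large while the reference has not arrived, and after arrival $S=0$. So Line 2 sets the delay at most once. This delay and the initial one each account for at most $L$ instants $t\ge1$ with $d_t>0$. ∎

#### 6.2.3 Optimality

The next bound applies to every controller, whatever its computing power.

**Theorem 2.** *Let $\lambda^*<\infty$. There is $\vartheta_0>0$ with the following property. For each $\delta\in(0,\delta^\circ]$ there is $v^\delta\in\mathcal V$ with margin at least $\delta$ such that every trajectory from $x_{v^\delta}$ obeying (2) satisfies*

$$\|x_t-x_{v^\circ}\|\ge\vartheta_0\qquad\text{for all }t\le\frac{\log(\delta^\circ/(2\delta))}{\log\lambda^*}.$$

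*There is also $v^*\in\mathcal V$, of zero margin, from whose equilibrium this inequality holds for all $t$.*

*Proof.* By Proposition 1, $\lambda^*$ is a constraint zero. Let $v^*$ and $q$ be as in Definition 1. By (4), there is a vector $\ell$ with $q^TH(x,u)=\ell^T(\lambda^*x-Ax-Bu)$ for all $(x,u)$. Put $W(x)=\ell^T(x-x_{v^*})$. Since $q^Ts_{v^*}=0$,

$$W(Ax+Bu)=\lambda^*W(x)-q^Ts(x,u).\tag{25}$$

At the equilibrium of $v^\circ$ this gives
$$W^\circ:=W(x_{v^\circ})=q^Ts_{v^\circ}/(\lambda^*-1)>0.$$

Let $v^\delta=v^*+(\delta/\delta^\circ)(v^\circ-v^*)$. Its margin is at least $\delta$, and $W(x_{v^\delta})=(\delta/\delta^\circ)W^\circ$. Along a trajectory obeying (2), equation (25) gives $W(x_t)\le(\lambda^*)^tW(x_0)$. This is at most $W^\circ/2$ in the stated range of $t$. It is nonpositive for all $t$ if $x_0=x_{v^*}$. Take $\vartheta_0=W^\circ/(2\|\ell\|)$. ∎

The last claim shows that the condition $\delta_0>0$ in (22) cannot be dropped.

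Fix a tolerance $\vartheta>0$. For $v',v\in\mathcal V$, consider the least time after which some trajectory from $x_{v'}$ obeying (2) stays within $\vartheta$ of $x_v$. Let $T^*(\delta)$ be the supremum of this time over all pairs with $\delta(v')\ge\delta$.

**Corollary 1.** *For all sufficiently small $\vartheta$, the time $T^*(\delta)$ stays bounded as $\delta\downarrow0$ if and only if $\lambda^*=\infty$. If $\lambda^*<\infty$, then*

$$\lim_{\delta\downarrow0}\frac{T^*(\delta)}{\log(1/\delta)}=\frac1{\log\lambda^*}.$$

*Proof.* Apply Theorem 1 from the equilibrium of $v'$, using Remark 1. This gives boundedness if $\lambda^*=\infty$. Otherwise it bounds the upper limit by $1/\log\lambda$ for every $\lambda\in(1,\lambda^*)$. Theorem 2 gives the matching lower limit when $\vartheta<\vartheta_0$. ∎

## 7 Examples

Both examples are worked analytically. In each, (10) holds with equality and $L=1$.

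**The point mass of [1].** Here

$$A=\begin{bmatrix}1&0.3\\0.01&1\end{bmatrix},\qquad B=\begin{bmatrix}0\\0.01\end{bmatrix},$$

and the position, velocity and input are bounded in magnitude by $0.2$, $0.002$ and $1$. The equilibria are $x_v=(v,0)$, $u_v=-v$. Take the full range $\mathcal V=[-0.2,0.2]$, whose endpoints are excluded in [1].

At most one row is active at a setpoint, and it is a position row. For each $\nu\ge1$, the equation $Ax+Bu=\nu x$ has a solution with $x=(1,(\nu-1)/0.3)$. Its next position is $\nu\ne0$, so (4) fails and $\lambda^*=\infty$.

From the zero state, the position at stages $k\ge2$ can be prescribed freely. Lemma 1 therefore holds with $g_1=3$ and

$$H_Ie^I_k=3\omega^k+\lambda g_k-g_{k+1}\ge0.$$

Every reference change in $\mathcal V$, including one from $-0.2$ to $0.2$, is completed within one fixed number of steps.

**An unstable plant near saturation.** Let $x_{t+1}=2x_t+u_t$ with $|u_t|\le1$, $(x_v,u_v)=(v,-v)$ and $\mathcal V=[-1,1]$. The solutions of $2x+u=\nu x$ have $u=(\nu-2)x$, so $\lambda^*=2$. The optimal settling time is $(1+o(1))\log_2(1/\delta)$.

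For the row $1+u\ge0$, take

$$g_1=\frac{12}{(2-\lambda)(2-\omega)},\qquad u_k=3\omega^k+\lambda g_k-g_{k+1}.$$

Then $\sum_k2^{-k}u_k=0$, so the response from the zero state decays and serves as $e^I$. Its negative serves for the other row. The profile diverges as $\lambda\uparrow2$, consistently with Theorem 2.

## 8 Conclusion

With a stage-dependent tightening that grows during transients, a straight-line computation governor needs no waiting, no small-gain condition and no margin at the target. A settling time independent of the starting margin is possible exactly when there is no constraint zero in $[1,\infty)$. Otherwise the optimal time is logarithmic with leading constant $1/\log\lambda^*$, and the governor approaches this constant with a bounded number of ADMM iterations per step.

The analysis assumes an exact model. The horizon in (15), the budget $\bar j$ and the constant $C$ are conservative, and they may diverge as $\lambda\uparrow\lambda^*$. We have not tested the scheme in simulation. Reducing these constants and treating disturbances are left open.

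## References

1. S. van Leeuwen, I. Kolmanovsky. Suboptimal model predictive control with a computation governor: stability, recursive feasibility, and applications to alternating direction method of multipliers. arXiv:2411.07919, 2024.
2. Y. Yang, Y. Wang, C. Manzie, Y. Pu. Sub-optimal MPC with dynamic constraint tightening. *IEEE Control Syst. Lett.* 7, 2023.
3. D. Limon, T. Alamo, F. Salas, E. F. Camacho. On the stability of constrained MPC without terminal constraint. *IEEE Trans. Autom. Control* 51, 2006.
4. J. Leung, F. Permenter, I. Kolmanovsky. A computational governor for maintaining feasibility and low computational cost in model predictive control. *IEEE Trans. Autom. Control* 69, 2024.
5. T. Skibik, D. Liao-McPherson, T. Cunis, I. Kolmanovsky, M. M. Nicotra. Feasibility governor for linear model predictive control. arXiv:2103.05130, 2021.
6. M. Castroviejo-Fernandez, J. Leung, I. Kolmanovsky. Reference governor for input-constrained MPC to enforce state constraints at lower computational cost. arXiv:2210.10995, 2022.
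7. M. Castroviejo-Fernandez, I. Kolmanovsky. Dynamically feasible planning and control in complex environments: a scalable systematic approach. arXiv:2607.12178, 2026.
8. M. Perez, I. Sanchez, F. Fele, D. Limon. On the recursive feasibility and stability of MPC without terminal constraints. arXiv:2611.23017, 2026.
9. C. V. Rao, J. B. Rawlings. Steady states and constraints in model predictive control. *AIChE J.* 45, 1999.
10. G. Pannocchia, S. J. Wright, J. B. Rawlings. Existence and computation of infinite horizon model predictive control with active steady-state input constraints. *IEEE Trans. Autom. Control* 48, 2003.
11. P. O. M. Scokaert, D. Q. Mayne, J. B. Rawlings. Suboptimal model predictive control (feasibility implies stability). *IEEE Trans. Autom. Control* 44, 1999.
12. M. N. Zeilinger, C. N. Jones, D. M. Raimondo, M. Morari. Real-time MPC – stability through robust MPC design. *IEEE Conf. Decision and Control*, 2009.
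13. M. Rubagotti, P. Patrinos, A. Bemporad. Stabilizing linear model predictive control under inexact numerical optimization. *IEEE Trans. Autom. Control* 59, 2014.
14. M. D. Kaba, M. K. Camlibel. A characterization of controllability for discrete-time linear systems with convex constraints. arXiv:1812.01648, 2018.
15. J. Eising, M. K. Camlibel. A geometric approach to convex processes: from reachability to stabilizability. arXiv:2106.05128, 2021.
16. K. Lau, R. H. Middleton, J. H. Braslavsky. Undershoot and settling time tradeoffs for nonminimum phase systems. *IEEE Trans. Autom. Control* 48, 2003.
17. S. Darbha. On the synthesis of controllers for continuous time LTI systems that achieve a non-negative impulse response. *Automatica* 39, 2003.
18. M. Einsiedler, R. Mouat, S. Tuncel. When does a submodule of $(\mathbb R[x_1,\dots,x_k])^n$ contain a positive element? *Monatsh. Math.* 140, 2003.
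19. D. Davis, W. Yin. Faster convergence rates of relaxed Peaceman–Rachford and ADMM under regularity assumptions. *Math. Oper. Res.* 42, 2017.
20. V. Powers, B. Reznick. Polynomials that are positive on an interval. *Trans. Amer. Math. Soc.* 352, 2000.

## Appendix A: Proof of Lemma 1

Let $\mathcal J=[0,1/\omega]$. We use three facts.

**(F1) Gordan's alternative.** Over any ordered field, either $Fp>0$ has a solution $p$, or $q^TF=0$ has a nonzero solution $q\ge0$.

**(F2) Polynomial selection.** Let the vector $\mathbf a(\zeta)$ and the matrix $E(\zeta)$ be continuous on $\mathcal J$. If $\mathbf a(\zeta)+E(\zeta)p>0$ is solvable for each $\zeta\in\mathcal J$, then it has a solution on $\mathcal J$ that is polynomial in $\zeta$.

Indeed, each pointwise solution remains valid nearby. A partition of unity gives a continuous solution, and Weierstrass approximation gives a polynomial one.

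**(F3) Positive coefficients.** Let a polynomial $\varphi$ be positive on $\mathcal J$. Then for all large $n$ and all $k\ge0$, the $k$th Taylor coefficient of $\varphi(\zeta)(1-\omega\zeta)^{-n-1}$ is at least $\varphi(0)\omega^k$.

To see this, use Bernstein's theorem (see [20]): a polynomial positive on $[0,1]$ is, for all large $n$, a nonnegative combination of the polynomials $\xi^j(1-\xi)^{n-j}$, $0\le j\le n$. With $\xi=\omega\zeta$ this gives

$$\frac{\varphi(\zeta)}{(1-\omega\zeta)^{n+1}}=\sum_{j=0}^nb_j\frac{(\omega\zeta)^j}{(1-\omega\zeta)^{j+1}},\qquad b_j\ge0,\quad b_0=\varphi(0).$$

Every term has nonnegative coefficients, and the term $j=0$ gives the bound.

**Step 1: a polynomial inequality.** For $I=\emptyset$, take $e^I=0$. Fix a nonempty $I=I(v)$. Put

$$D(\zeta)=\det(\mathrm{Id}-\zeta A_K),\qquad F(\zeta)=D(\zeta)H_IZ(1/\zeta).$$

Then $D>0$ on $\mathcal J$, and $F$ is a polynomial matrix. By Proposition 1 and (F1),

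$$F(\zeta)p>0\ \text{ is solvable for each }\zeta\in(1/\lambda^*,1/\omega],\tag{A1}$$

where $1/\infty=0$. Define

$$\alpha(\zeta)=\min\Big\{1-\lambda\zeta,\ \frac{\lambda}{\lambda-\omega}(1-\lambda\zeta)\Big\}.$$

This function is positive on $[0,1/\lambda)$, and $\alpha(1/\omega)=-\lambda/\omega$. We claim that there is a polynomial vector $p$ such that $\phi=Fp$ satisfies

$$\alpha(\zeta)\vec1+\phi(\zeta)>0\quad\text{on }\mathcal J.\tag{A2}$$

If $\lambda^*=\infty$, we claim in addition that each $\phi_i$ is a power of $\zeta$ times a polynomial positive on $\mathcal J$.

Suppose $\lambda^*<\infty$. For $\zeta<1/\lambda$, the vector $p=0$ solves (A2). For $\zeta\ge1/\lambda$, a large multiple of a solution of (A1) does. Now apply (F2).

Suppose $\lambda^*=\infty$. Order the field $\mathbb R(\zeta)$ by the sign of a rational function at small $\zeta>0$. A nonzero $q\ge0$ over this field with $q^TF=0$ would contradict (A1) at small $\zeta$. So (F1) gives a rational $p_0$ with $Fp_0>0$ in the field. After multiplying by the square of a common denominator, we may take $p_0$ to be polynomial.

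Write $(Fp_0)_i=\zeta^{m_i}\mathbf a_i(\zeta)$ with $\mathbf a_i(0)>0$. Let $m=\max_im_i$ and $E=\operatorname{diag}(\zeta^{m-m_i})F$. The inequality $\mathbf a+Ep_1>0$ is solved by $p_1=0$ at $\zeta=0$, and it is solvable at every other point of $\mathcal J$ by (A1). Let $p_1$ be a polynomial solution given by (F2). Then $p=p_0+\zeta^mp_1$ gives

$$\phi_i=\zeta^{m_i}(\mathbf a+Ep_1)_i,$$

which is the additional claim. In particular, $\phi\ge0$ on $\mathcal J$ and $\phi>0$ on $[1/\lambda,1/\omega]$. Multiplying $p$ by a large constant gives (A2).

**Step 2: the trajectories.** For a large $n$, common to all $I$, let

$$\gamma_k=\binom{k+n}{n}\omega^k\ge\omega^k\qquad(k\ge0)$$

be the coefficients of $(1-\omega\zeta)^{-n-1}$, and put $\gamma_k=0$ for $k<0$. Let $e^I$ be the trajectory from the zero state under $u_k=-Kx_k+\tilde u_k$, where

$$\sum_k\tilde u_k\zeta^k=D(\zeta)p(\zeta)(1-\omega\zeta)^{-n-1}.$$

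It decays exponentially. The sequence $h_k=H_Ie^I_k$ has generating function $\phi(\zeta)(1-\omega\zeta)^{-n-1}$.

By (A2), each polynomial $1-\lambda\zeta+\phi_i(\zeta)$ is positive on $\mathcal J$. So (F3) gives $c>0$ with

$$(\gamma_k-\lambda\gamma_{k-1})\vec1+h_k\ge c\,\omega^k\vec1\qquad(k\ge0).\tag{A3}$$

If $\lambda^*=\infty$, then (F3) applied to $\zeta^{-m_i}\phi_i$ also gives $h_k\ge0$ for all $k$.

**Step 3: the profile.** For each fixed $j$, we have $\gamma_{k-j}/\gamma_k\to\omega^{-j}$ as $k\to\infty$. Hence

$$\frac{h_k-\lambda\gamma_{k-1}\vec1}{\gamma_k}\longrightarrow\phi(1/\omega)-\frac\lambda\omega\vec1,$$

and the limit is positive by (A2). After decreasing $c$, there is therefore $L\ge1$ with

$$h_k\ge(\lambda\gamma_{k-1}+c\,\omega^k)\vec1\qquad(k\ge L).\tag{A4}$$

There are finitely many sets $I$, so $c$ and $L$ can be taken common to all of them.

Set $g_k=\gamma_{k-1}$ for $0\le k\le L$, and $g_k=0$ for $k>L$. Then (A3) for $k<L$ and (A4) for $k\ge L$ give (10) with $c$ in place of $3$. Multiplying $g$ and every $e^I$ by $3/c$ completes the proof. ∎
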